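# Beyond Token Count: Soft Mixture of Experts Needs Θ(m + d√m) Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Soft Mixture of Experts (Soft MoE) compresses $m$ tokens in $\mathbb R^d$ into $n$ softmax averages, called slots, and gives one slot to each expert. Chung et al. showed that one expert cannot represent a simple convex function, however large that expert is, and left open what several experts can do. We determine the number of experts needed for universal approximation, up to an absolute constant and for all $m\ge 3$ and $d\ge1$. For a Soft MoE block with a residual connection, experts of unrestricted size and output width, and a tokenwise head, it is $\Theta(m+d\sqrt m)$. In particular, one expert per token is not enough. When $m\le d^2$, a block needs order $d\sqrt m$ experts just to approximate the largest token norm on the unit ball within $1/100$. Conversely, for almost every router, $O(m+d\sqrt m)$ slots determine every multiset of $m$ tokens, which improves the $O(md)$ bound given by the finite witness theorem. The proof of this upper bound combines the Ax–Schanuel theorem with a count of additive coincidences among tokens. We also show that $m+1$ slots determine almost every input, so the term $d\sqrt m$ is due entirely to structured inputs.

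## 1 Introduction

Mixture of Experts layers divide a large parameter budget among many small networks. In a Sparse MoE [3], a router sends each token to a few experts. The Soft MoE [2] instead shows each expert a softmax-weighted average of all tokens, called a *slot*, and returns a weighted average of the expert outputs to each token. The same pooling operation, with learned queries, is the bottleneck of the Set Transformer [4] and the Perceiver [5].

Chung, Malik, Schneider, Li and Singh [1] observed that this makes the *number* of experts a resource distinct from their size. They proved that a single Lipschitz expert cannot approximate the Euclidean norm of the input, and found experimentally that more experts help at a fixed parameter count. They list the lack of a positive theorem for multiple experts as a limitation. Their negative result also needs an unbounded domain, and does not cover residual connections or normalized inputs.

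How many experts are enough? The input has $md$ coordinates and the slots have $nd$, so the natural guess is one expert per token. This guess is right for almost every input, but it is wrong by a polynomial factor in the worst case. When $m=d$, the answer is of order $m^{3/2}$. Our contributions are as follows.

- We prove that universal approximation requires $\Omega(m+d\sqrt m)$ experts. The bound holds on the unit ball, with a residual connection, and with no regularity assumption on the experts.
- We prove a matching upper bound. With $O(m+d\sqrt m)$ experts, almost every router loses no information about the multiset of tokens, and every continuous equivariant target is represented exactly. This is the main technical result.
- We show that the threshold for recovering almost every input is $m$ or $m+1$.

## 2 Problem Formulation

### 2.1 Preliminaries

An input $X\in\mathbb R^{m\times d}$ has tokens $x_1,\dots,x_m$ as rows. We write $X\sim Y$ if $X$ and $Y$ agree up to the order of their rows. The router $\Phi\in\mathbb R^{d\times n}$ has columns $\phi_1,\dots,\phi_n$, which we call *queries*. The dispatch and combine weights are

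$$D(X)_{ij}=\frac{e^{\langle x_i,\phi_j\rangle}}{\sum_{i'}e^{\langle x_{i'},\phi_j\rangle}},\qquad C(X)_{ij}=\frac{e^{\langle x_i,\phi_j\rangle}}{\sum_{j'}e^{\langle x_i,\phi_{j'}\rangle}}.$$

As in [1], each expert has one slot. With $Z_X(\phi)=\sum_i e^{\langle x_i,\phi\rangle}$, the $j$th slot is

$$s_j(X)=\sum_i D(X)_{ij}\,x_i=\nabla\log Z_X(\phi_j).$$

Put $S_\Phi(X)=(s_1(X),\dots,s_n(X))$. Distinct exponentials are linearly independent and $Z_X(0)=m$. Hence $Z_X/Z_Y$ is constant only if $X\sim Y$.

**Definition 1.** A *Soft MoE block* consists of a router, experts $f_1,\dots,f_n:\mathbb R^d\to\mathbb R^{d'}$, and a head $g:\mathbb R^d\times\mathbb R^{d'}\to\mathbb R^p$. Its output at token $i$ is

$$F(X)_i=g\Big(x_i,\ \sum_{j=1}^n C(X)_{ij}\,f_j(s_j(X))\Big).$$

Taking $d'=p=d$ and $g(x,y)=x+y$ gives the usual residual Soft MoE layer. We leave the experts, the head and the width $d'$ unrestricted, so that $n$ is the only limited resource.

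The head acts on one token at a time, as a feedforward sublayer or a class-token readout does. Without this convention the question is trivial, since a head that reads all of $X$ through the residual connection can ignore the experts [1].

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. A map $t:\mathbb B^m\to\mathbb R^{m\times p}$ is *equivariant* if permuting the rows of its input permutes the rows of its output in the same way. Every block is equivariant.

**Definition 2.** Let $n^\star(m,d)$ be the least $n$ such that, for every $p$, every continuous equivariant $t:\mathbb B^m\to\mathbb R^{m\times p}$ is a uniform limit of blocks with $n$ continuous experts and a continuous head. All parts of the block, including the router, may depend on the target and the accuracy.

### 2.2 Our Investigation

Row $i$ of $C(X)$ depends only on $x_i$. A token therefore learns about the other tokens only through the slots, and no expert can restore what the slots have lost. This raises two questions.

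*Q1: How many experts can a block have and still fail on a simple target?*

*Q2: How many experts guarantee that the slots lose nothing?*

Sections 3 and 4 give matching answers, which combine as follows.

**Theorem 1.** *For all $m\ge3$ and $d\ge1$,*

$$\tfrac16\,\big(m+d\sqrt m\big)\ \le\ n^\star(m,d)\ \le\ 520\,\big(m+d\sqrt m\big).$$

Appendix C derives this from Theorems 2 and 3 below.

## 3 Representation Failure of Many Experts

To answer Q1, we ask every token to output the same permutation-invariant number $t(X)$. The *error* of a block is $\sup_{X\in\mathbb B^m}\max_i|F(X)_i-t(X)|$.

**Theorem 2.** *Let $m\ge3$ and $k=\min\{d,\lfloor\sqrt{(m-1)/2}\rfloor\}$.*

*(a) If $n<kd$, every block with $n$ experts has error at least $1/100$ on $t(X)=\max_i\|x_i\|_2$.*

*(b) There is a continuous permutation-invariant $t:\mathbb B^m\to[0,1]$ on which every block with $n<(m-1)/2$ experts has error at least $1/2$.*

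*Both statements hold even for discontinuous experts and heads.*

The proof is in Appendix A.

**Origin of the Square Root.** Matching a slot appears to impose $d$ equations on a pair of inputs. But suppose that $Z_X-Z_Y=Q^2$ for an exponential sum $Q$. Then the single equation $Q(\phi_j)=0$ matches both the values and the gradients of $Z_X$ and $Z_Y$ at $\phi_j$, and so matches the whole slot. A sum with about $\sqrt m$ terms has about $d\sqrt m$ parameters, while its square has only about $m$ terms.

**A Convex Target.** The target in (a) is convex and $1$-Lipschitz, like the one in [1]. For the ViT-Base dimensions used there, $m=197$ and $d=768$, part (a) rules out every $n<6912$. The ImageNet models in [1] have at most $128$ experts per layer.

**Adaptive Queries.** Part (a) still holds if each query is a continuous function of the earlier slots, as in repeated cross-attention. Here $n$ is the total number of queries over all rounds.

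**Normalized Tokens.** For $d\ge4$, order $d\sqrt m$ slots are still needed to distinguish all inputs whose tokens have unit norm. Appendix A proves both of these extensions.

## 4 Universality of Soft MoE

### 4.1 When Are the Slots Lossless?

Call a router *lossless* if $S_\Phi(X)=S_\Phi(Y)$ implies $X\sim Y$ for all $X,Y\in\mathbb R^{m\times d}$. The next theorem answers Q2. It shows that no way of confusing the slots beats the two constructions of Theorem 2 by more than a constant factor.

**Theorem 3.** *Let $m,d\ge1$. If $n>520\,m+144\,d\sqrt m$, then Lebesgue-almost every router $\Phi\in\mathbb R^{d\times n}$ is lossless.*

The proof is in Appendix B.

**One Router for All Targets.** A router with independent Gaussian entries is lossless with probability one. Appendix C shows that any lossless router, together with fixed linear experts, represents every continuous equivariant target exactly. Only the head depends on the target.

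**Why Dimension Counting Falls Short.** A pair $(X,Y)$ has $2md$ parameters, and each generic query removes at least one. This is how the finite witness theorem [9] gives $2md+1$ queries. By Section 3, a query may really remove only one parameter. We must therefore show that pairs for which queries are this cheap have few parameters to begin with.

**Outline of the Proof.** If the theorem fails, there are colliding inputs $X(\Phi)$ and $Y(\Phi)$ that vary analytically with the router. The equations at $\phi_j$ force algebraic relations among the exponentials $e^{\langle x_i,\phi_j\rangle}$ and $e^{\langle y_i,\phi_j\rangle}$. The Ax–Schanuel theorem bounds the total number of such relations. A query that uses few relations forces many differences of tokens into one small rational subspace, as happens in a sumset. We count these coincidences inside the span of the tensor squares of the tokens, which has dimension at most $2m$. If the part of the pair that does not cancel has rank $\rho$, the count gives

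$$n=O\big(m+\min\{\rho d,\ md/\rho\}\big).$$

The right side is largest at $\rho=\sqrt m$.

### 4.2 What Happens for Typical Inputs?

The guess of one expert per token becomes correct once a null set of inputs is ignored.

**Theorem 4.** *If $n\ge m+1$, then for almost every pair $(\Phi,X)$, the equality $S_\Phi(Y)=S_\Phi(X)$ implies $Y\sim X$. If $n<m$, then for every $\Phi$ this implication fails for almost every $X$.*

The proof is in Appendix D. Although collisions can be confined to a null set, the errors they cause cannot. By continuity, a continuous block covered by Theorem 2 makes a constant error on a set of inputs of positive measure.

## 5 Related Work

**Mixture of Experts.** The closest work is that of Chung et al. [1], whose theorem concerns $n=1$. Their model has a global Lipschitz head and an unbounded domain, so their theorem and ours do not imply each other. For Sparse MoE, Boix-Adserà and Rigollet [12] show that expressivity grows with the number of active experts. That effect comes from discrete routing of individual tokens, and does not involve token mixing.

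**Pooling of Multisets.** For Deep Sets [6], Wagstaff et al. [7] found the necessary latent dimension for scalar tokens, and Syed, Nambiar and Siegel [8] proved the lower bound $d(m-1)$ in general. Both use the Borsuk–Ulam theorem, as we do, and Theorem 2(b) is essentially the bound of [7] applied to slots. Since $n$ slots are computed from $n(d+1)$ pooled features, these results give only $n=\Omega(m)$. In the other direction, the finite witness theorem of Amir et al. [9] gives $n=O(md)$.

For sorted linear projections, Matoušek, Přívětivý and Škovroň [10] and Lester and Sørensen [11] obtain near-logarithmic dependence on $m$. Our use of products of exponential sums is modeled on the product construction in [10]. Their upper bounds start from matchings between tokens with equal projections. Equal slots provide no such matching, and we use valuations to find a substitute.

**Transcendence and Semistability.** We use theorems of Ax [13] and Rosenlicht [14]. Améndola and Rodriguez [15], following work of Wang, recently applied Ax's theorem to show that Gaussian mixtures have finitely many modes. Our valuation argument follows the viewpoint of Bieri and Groves [16]. The tensor inequality in Lemma 3 is an instance of the Faltings–Wüstholz theorem on tensor products of filtered spaces [17]. We prove the case we need by choosing a balanced inner product, an idea found in Totaro [18] and Barthe [19].

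## 6 Discussion

**Limitations.** We have not optimized constants, and Theorem 3 improves on $2md+1$ only when $m$ and $d$ are large. It gives no stability estimate or efficient decoder. The universal construction uses experts of output width $nd$, and we make no universality claim for width $d$. The lower bounds concern a single block, so they do not apply to networks in which other layers also mix tokens.

**Conclusion.** Below order $m+d\sqrt m$ experts, no increase in expert size makes a Soft MoE block universal. Above it, a random router suffices. For sequences shorter than $d^2$, the required number of experts grows linearly in the token dimension and only as the square root of the sequence length.

## A Proof of Theorem 2

If $X$ and $Y$ have the same slots and share a token, a block gives that token the same output on both inputs. Its error is then at least $|t(X)-t(Y)|/2$. We construct such pairs for an arbitrary router. Let $e_1,\dots,e_d$ be the standard basis.

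**Part (a).** The set $\Sigma=\{u\in(\mathbb R^d)^k:\max_i\|u_i\|_2=1/4\}$ is homeomorphic to $S^{kd-1}$ by an odd map. For $u\in\Sigma$, put

$$a_i^\pm=\tfrac25(e_i\pm u_i),\qquad Q_u(\phi)=\sum_{i=1}^k\big(e^{\langle a_i^+,\phi\rangle}-e^{\langle a_i^-,\phi\rangle}\big).$$

For each ordered pair $(i,l)\in[k]^2$, place $a_i^++a_l^+$ and $a_i^-+a_l^-$ in $X(u)$, and place two copies of $a_i^++a_l^-$ in $Y(u)$. Pad both inputs with $m-2k^2\ge1$ zero tokens. All tokens lie in $\mathbb B$, and

$$Z_{X(u)}-Z_{Y(u)}=Q_u^2 .$$

The map $u\mapsto(Q_u(\phi_j))_{j\le n}$ is continuous and odd. Since $n<kd$, it has a zero $u$ by the Borsuk–Ulam theorem. For this $u$, the function $Q_u^2$ and its gradient vanish at every query. So $X(u)$ and $Y(u)$ have the same slots.

We have $\|a_i^++a_i^-\|_2=4/5$. For $i\ne l$ we have $\|a_i^++a_l^-\|_2\le\frac25(\sqrt2+\frac12)<4/5$. Hence $t(Y(u))=4/5$. Now choose $i$ with $\|u_i\|_2=1/4$. By the parallelogram law, one of $e_i\pm u_i$ has squared norm at least $17/16$, so $t(X(u))\ge\sqrt{17}/5$. The error is at least $(\sqrt{17}-4)/10>1/100$.

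**Part (b).** Let $t(X)$ be the measure of the set of $a\in[0,1]$ for which the number of tokens with first coordinate at most $a$ is odd. This function is continuous and permutation invariant. Put

$$\psi(a)=\big(e^{a\langle e_1,\phi_j\rangle},\ a\,e^{a\langle e_1,\phi_j\rangle}\big)_{j\le n}\in\mathbb R^{2n}.$$

The Hobby–Rice theorem [20] says that, given $r$ integrable functions on $[0,1]$, some partition into at most $r+1$ intervals makes the alternating sum of the integrals of each function zero. Applied to $\psi'$, it gives $0=a_0<\dots<a_s=1$ with $s\le2n+1<m$ and

$$\sum_{l=1}^s(-1)^l\big(\psi(a_l)-\psi(a_{l-1})\big)=0.$$

For each interval, place its even-indexed endpoint times $e_1$ in $X$, and its odd-indexed endpoint times $e_1$ in $Y$. Pad both with $m-s\ge1$ copies of $e_1$. The identity above shows that the slots agree. The token $0$ occurs once, in $X$, and each interior point occurs twice in one of the inputs. Hence $t(X)=1$ and $t(Y)=0$. ∎

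**Adaptive queries.** The queries used on $X(u)$ are continuous functions of $u$. They are even, because $X(-u)\sim X(u)$. So the map in part (a) is still odd. At its zero, induction on $j$ shows that $Y(u)$ produces the same queries and slots as $X(u)$.

**Normalized tokens.** Let $h=\lfloor d/2\rfloor\ge2$ and $k_0=\lfloor\sqrt{(m-1)/2}\rfloor$, and suppose $n<k_0(h-1)$. Take $k_0$ embeddings $\gamma_i$, with disjoint images, of the closed unit ball of $\mathbb R^{h-1}$ into the sphere of radius $1/\sqrt2$ in $\mathbb R^h\subset\mathbb R^d$. With $a_i^\pm=\gamma_i(\pm u_i)$, the Borsuk–Ulam argument gives a nonzero sum $Q$ that vanishes at all queries. Construct $Q'$ in the same way in an orthogonal copy of $\mathbb R^h$. Expanding the product gives $QQ'=Z_X-Z_Y$, where $X\not\sim Y$ each have $2k_0^2$ unit tokens. After padding with common unit tokens, these inputs have the same slots.

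## B Proof of Theorem 3

### B.1 Setup

For a field $K$ and a subset $\mathcal E$ of an extension, let $\operatorname{td}(\mathcal E/K)$ be the transcendence degree of $K(\mathcal E)$ over $K$. We use two published results about a field $L$ of characteristic zero.

**Ax's theorem** [13, Theorem 3]. *Fix a set of derivations $\partial$ of $L$ with common kernel $K$. Let $u_1,\dots,u_s\in L$ be $\mathbb Q$-linearly independent modulo $K$, and let $z_l\in L^\times$ satisfy $\partial z_l=z_l\,\partial u_l$ for all $\partial$ and $l$. Then $\operatorname{td}(\{u_l,z_l\}_l/K)\ge s+\operatorname{rank}(\partial u_l)_{\partial,l}$.*

**Rosenlicht's lemma** [14, Proposition 4]. *Let $K\subset L$ be a subfield, let $\gamma_1,\dots,\gamma_s\in K$ be $\mathbb Q$-linearly independent, and let $z_l\in L^\times$. If $\sum_l\gamma_l\,\mathrm dz_l/z_l=0$ in the module of differentials $\Omega_{L/K}$, then every $z_l$ is algebraic over $K$.*

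**Lemma 1.** *Let $\mathcal Z$ be the common zero set of finitely many real-analytic functions on an open subset of $\mathbb R^a\times\mathbb R^b$. If its projection to $\mathbb R^a$ is not null, then $\mathcal Z$ contains the graph of an analytic map on an open ball of $\mathbb R^a$.*

*Proof.* The set $\mathcal Z$ is a countable union of analytic submanifolds [21]. By Sard's theorem, the projection is a submersion at some point of one of them. The analytic implicit function theorem gives the map. ∎

Suppose the routers that are not lossless do not form a null set. We will show that $n\le520m+144d\sqrt m$.

The condition $X\not\sim Y$ is open. Lemma 1 therefore gives an open ball of routers and analytic maps $x_i(\Phi),y_i(\Phi)$ on it, such that $X(\Phi)\not\sim Y(\Phi)$ and their slots agree throughout the ball.

Let $L$ be the fraction field of the ring of analytic functions on this ball. Let $\Lambda\subset L^d$ be the $\mathbb Q$-span of the $2m$ tokens $x_i,y_i$, so that $\dim\Lambda\le2m$. Subspaces, dimensions and tensor products are over $\mathbb Q$ unless stated otherwise. Define

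$$E_j(\lambda)=e^{\langle\lambda,\phi_j\rangle}\in L^\times\quad(\lambda\in\Lambda),\qquad c_j=\frac{Z_X(\phi_j)}{Z_Y(\phi_j)}\in L^\times,$$

$$\eta_j=\sum_i x_i\otimes E_j(x_i)-\sum_i y_i\otimes c_jE_j(y_i)\ \in\ \Lambda\otimes L .$$

Let $U:\Lambda\otimes L\to L^d$ be the multiplication map. The definition of $c_j$ and the equality of slots give

$$\sum_iE_j(x_i)-c_j\sum_iE_j(y_i)=0,\qquad U\eta_j=0. \tag{1}$$

For a subspace $A\subset\Lambda$, let $K_A$ be the field generated over $\mathbb R$ by the coordinates of the elements of $A$. Put

$$\tau(A)=\operatorname{td}(K_A/\mathbb R),\qquad \operatorname{rk}A=\dim_L\operatorname{span}_LA,\qquad \Delta_j(A)=\dim A-\operatorname{td}(E_j(A)/K_A).$$

Thus $\tau(A)$ counts the parameters in $A$, and $\Delta_j(A)$ counts the algebraic relations among its exponentials at query $j$. Each added dimension raises the transcendence degree of $E_j(A)$ by at most one, and enlarging the base field cannot raise it. So $\Delta_j$ is nonnegative and monotone in $A$.

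### B.2 A Budget for Algebraic Relations

**Lemma 2.** *Let $A_0,\Gamma\subset\Lambda$ be subspaces, let $A_1=A_0+\Gamma$, and let $r$ be an integer with $\operatorname{rk}\Gamma\le r\le d$. There is a set $J\subset[n]$ with $n-|J|\le\tau(A_0)+r(d-r)+2m$ such that every subspace $A_0\subset A\subset A_1$ satisfies*

$$\tau(A)\le\tau(A_0)+r(d-r)+r\dim(A/A_0), \tag{2}$$

$$\sum_{j\in J}\Delta_j(A)\le2r\dim(A/A_0). \tag{3}$$

*Proof.* Choose $\Pi\in L^{d\times r}$ whose column span contains $\Gamma$ and which has an $r\times r$ identity submatrix. The field $K_0=K_{A_0}(\Pi)$ has transcendence degree at most $\tau_0=\tau(A_0)+r(d-r)$ over $\mathbb R$. Write $a=\dim(A/A_0)$. Since $A=A_0+(A\cap\Gamma)$, we have

$$\operatorname{td}(K_A/K_0)\le ra. \tag{4}$$

This proves (2).

*Step 1: derivations that fix $K_0$.* Consider the $L$-linear combinations of the $nd$ partial derivatives in the entries of $\Phi$. Those that annihilate $K_0$ form an $L$-subspace of codimension at most $\tau_0$, since it suffices to annihilate a transcendence basis. Gaussian elimination gives a set $\mathcal P$ of at least $nd-\tau_0$ entries of $\Phi$, and derivations $\partial_p$ for $p\in\mathcal P$, such that

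$$\partial_pK_0=0,\qquad\partial_p\Phi_{p'}=\mathbf 1[p=p']\quad(p,p'\in\mathcal P).$$

These derivations obey the chain rule for the exponential. Let $K\supset K_0$ be their common kernel.

*Step 2: the set $J$.* Let $\partial_p$ act on the second factor of $\Lambda\otimes L$. For $I\subset\mathcal P$, let $W_I$ be the largest $L$-subspace of $\ker U$ that is stable under all $\partial_p$ with $p\in I$. Start with $I=\emptyset$. Whenever $W_I$ is not stable under some $\partial_p$, add $p$ to $I$. Each addition lowers $\dim_LW_I$. The process therefore ends with $|I|\le2m$ and with $W_I$ stable under every $\partial_p$.

Let $J$ consist of those $j$ for which all entries of $\phi_j$ belong to $\mathcal P\setminus I$. This set has the required size and does not depend on $A$.

*Step 3: there are few linear relations.* Let

$$\mathcal R=\Big\{(\lambda_j)_{j\in J}\in A^J:\ \sum_{j\in J}\langle\lambda_j,\phi_j\rangle\in K\Big\}.$$

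We claim that $\dim\mathcal R\le ra$.

Put $\psi_j=\Pi^{\top}\phi_j\in L^r$ for $j\in J$. Because $\Pi$ contains an identity submatrix, each entry of each $\psi_j$ has a derivation $\partial_p$ that sends it to $1$ and sends all the other entries to $0$. These entries therefore generate a polynomial ring $\mathbb Q[\psi]\subset L$, on which those derivations act as the partial derivatives. The derivations with $p\in I$ annihilate this ring.

Suppose $\dim\mathcal R>ra$, and let a bar denote reduction modulo $A_0$. The $\mathbb Q[\psi]$-linear map

$$\mathcal R\otimes\mathbb Q[\psi]\to(A/A_0)\otimes\mathbb Q[\psi]^r,\qquad(\nu_j)_j\mapsto\sum_j\bar\nu_j\psi_j,$$

goes from a free module to one of smaller rank. So it has a nonzero kernel element $(\nu_j)_j$, with $\nu_j\in A\otimes\mathbb Q[\psi]$.

For $\lambda\in A$, the vector $\partial_p\lambda$ lies in the column span of $\Pi$ and depends only on $\bar\lambda$. Write $\partial_p\lambda=\Pi\,\theta_p(\bar\lambda)$, where $\theta_p:A/A_0\to L^r$ is $\mathbb Q$-linear. Let $p$ be the $k$th entry of $\phi_l$, for some $l\in J$. Applying $\partial_p$ to a relation in $\mathcal R$ gives

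$$(\lambda_l)_k=-\sum_{j\in J}\langle\theta_p(\bar\lambda_j),\psi_j\rangle .$$

Extend this identity $\mathbb Q[\psi]$-linearly. Its right side is a linear function of $\sum_j\bar\nu_j\psi_j$, so our kernel element satisfies $U\nu_l=0$ for every $l\in J$.

Choose $l$ with $\nu_l\ne0$. The derivations indexed by $I$ annihilate $\nu_l$, so the line $L\nu_l$ is stable under them and lies in $W_I$. Since $W_I$ is stable under every $\partial_p$, it contains all iterated derivatives of the polynomial $\nu_l$. Differentiating with respect to a monomial of top degree gives $\lambda\otimes1\in W_I\subset\ker U$ for some nonzero $\lambda\in A$. This contradicts $U(\lambda\otimes1)=\lambda$, and proves the claim.

*Step 4: Ax's theorem.* By the claim, among the functions $\langle\lambda,\phi_j\rangle$ with $\lambda\in A$ and $j\in J$ we can choose $u_1,\dots,u_s$ that are $\mathbb Q$-linearly independent modulo $K$, with $s\ge|J|\dim A-ra$. Let $s'$ be the rank of $(\partial_pu_l)$. Ax's theorem gives $\operatorname{td}(\{u_l,e^{u_l}\}/K)\ge s+s'$.

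Choose $|\mathcal P|-s'$ of the entries $\Phi_p$, $p\in\mathcal P$, whose gradients complete the gradients of the $u_l$ to a spanning set of $L^{\mathcal P}$. An element algebraic over a field has its gradient in the span of the gradients of that field's generators. So the chosen entries are algebraically independent over $K(\{u_l,e^{u_l}\})$.

Let $K'$ be the field generated by $K$, $K_A$ and all $\Phi_p$ with $p\in\mathcal P$. It contains the $u_l$, so $\operatorname{td}(K'(\{e^{u_l}\})/K)\ge s+|\mathcal P|$. By (4), $\operatorname{td}(K'/K)\le|\mathcal P|+ra$. Therefore

$$|J|\dim A-2ra\ \le\ \operatorname{td}(\{e^{u_l}\}/K')\ \le\ \sum_{j\in J}\operatorname{td}(E_j(A)/K_A).$$

This is (3). ∎

### B.3 Counting Coincidences

This subsection is independent of the setup above. Let $V$ be a finite-dimensional $\mathbb Q$-vector space and let $B\subset V$ be finite. For a subspace $N$, let $\operatorname{tie}(N)$ be the largest number of cosets of $N$ that are affinely independent in $V/N$ and each contain at least two points of $B$.

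**Lemma 3.** *Let $\kappa\ge0$, and let $\mathcal N_j$, for $j$ in a finite index set, be finite families of subspaces of $V$. Suppose that for every chain of subspaces of $V$ one can choose $N_j\in\mathcal N_j$ so that*

$$\sum_j\dim(N_j\cap A)\le\kappa\dim A\quad\text{for every $A$ in the chain.}$$

*Then some choice of $N_j\in\mathcal N_j$ satisfies*

$$\sum_j\big(\operatorname{tie}(N_j)+\dim N_j\big)\le\kappa\,(2|B|+\dim V).$$

*Proof. Step 1: one random choice works for all subspaces.* For a choice $\mathbf N=(N_j)$, put $h_{\mathbf N}(A)=\sum_j\dim(N_j\cap A)-\kappa\dim A$. This function is supermodular:

$$h_{\mathbf N}(A+A')+h_{\mathbf N}(A\cap A')\ge h_{\mathbf N}(A)+h_{\mathbf N}(A').$$

We claim that some distribution on choices satisfies $\mathbb E\,h_{\mathbf N}(A)\le0$ for all $A$. Only finitely many vectors $(h_{\mathbf N}(A))_{\mathbf N}$ occur. If the claim fails, the minimax theorem and rational approximation give a finite list of subspaces, possibly with repetitions, over which every $h_{\mathbf N}$ has positive sum. Replacing an incomparable pair in the list by its sum and intersection preserves this property. It also strictly increases the sum of the squared dimensions. So we eventually reach a chain, which contradicts the hypothesis.

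The inequality $\mathbb E\,h_{\mathbf N}\le0$ extends to complex subspaces of $V\otimes\mathbb C$. Indeed, supermodularity gives a unique largest maximizer among them. It is fixed by every automorphism of $\mathbb C$, so its reduced row echelon basis is rational. In particular, the inequality holds for real subspaces. From now on we work in $V\otimes\mathbb R=\mathbb R^q$.

*Step 2: a balanced inner product.* Fix $\kappa'>\kappa$. Let $O_N$ be a matrix with orthonormal columns spanning $N$. For positive definite $M$, put

$$\Psi(M)=\mathbb E\sum_j\log\det(O_{N_j}^{\top}MO_{N_j})-\kappa'\log\det M+\operatorname{tr}M .$$

We show that $\Psi$ attains its infimum. Take a minimizing sequence, and write the eigenvalues of its terms as $e^{t_1}\le\dots\le e^{t_q}$. Pass to a subsequence whose orthonormal eigenbases converge. Let $A_l$ be the span of the first $l$ limiting vectors, and let $I(N)$ be the set of $l$ at which $\dim(N\cap A_l)$ increases.

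In the limiting basis, the minor of $O_N$ with rows $I(N)$ is nonzero. The Cauchy–Binet formula therefore gives, along the sequence,

$$\log\det(O_N^{\top}MO_N)\ge\sum_{l\in I(N)}t_l-O(1).$$

Let $\beta_l=\mathbb E\,|\{j:l\in I(N_j)\}|$. By Step 1, $\beta_1+\dots+\beta_l\le\kappa l$. Write $t_l^\pm=\max(\pm t_l,0)$. The numbers $t_l^-$ are nonincreasing in $l$, so summation by parts gives $\sum_l\beta_lt_l\ge-\kappa\sum_lt_l^-$. Hence

$$\Psi(M)\ge\sum_l\big((\kappa'-\kappa)\,t_l^-+e^{t_l}-\kappa't_l^+\big)-O(1).$$

The $t_l$ thus stay bounded, and a minimizer $M$ exists.

Differentiate $\Psi$ along $M^{1/2}(\mathrm{Id}+\epsilon H)M^{1/2}$ for symmetric $H$. This gives $\mathbb E\sum_j\mathsf P_j=\kappa'\mathrm{Id}-M$, where $\mathsf P_j$ is the orthogonal projector onto $M^{1/2}N_j$. After changing coordinates by $M^{1/2}$, the projectors onto the $N_j$ themselves satisfy

$$\mathbb E\sum_j\mathsf P_j\preceq\kappa'\,\mathrm{Id}. \tag{5}$$

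*Step 3: tensor squares.* In this step tensor products are over $\mathbb R$. Put $\hat V=\mathbb R^{q+1}$ and $\hat b=(b,1)$, and extend each $\mathsf P_j$ by zero. Let

$$\mathcal S=\operatorname{span}\{\hat b\otimes\hat b:b\in B\},\qquad\mathcal F_j=N_j\otimes\hat V+\hat V\otimes N_j .$$

Choose distinct points $b_l,b_l'\in B$ in each of $\operatorname{tie}(N_j)$ affinely independent cosets. The tensors $\hat b_l\otimes\hat b_l-\hat b_l'\otimes\hat b_l'$ lie in $\mathcal S\cap\mathcal F_j$. Reducing the second factor modulo $N_j$ sends them to $(b_l-b_l')\otimes(\hat b_l+N_j)$. These images are linearly independent, because the first factors are nonzero and the second factors are linearly independent. So $\operatorname{tie}(N_j)\le\dim(\mathcal S\cap\mathcal F_j)$.

The projector onto $\mathcal F_j$ is $\mathsf P_j\otimes\mathrm{Id}+\mathrm{Id}\otimes\mathsf P_j-\mathsf P_j\otimes\mathsf P_j$. The dimension of an intersection of two subspaces is at most the trace of the product of their projectors. With $\mathsf P_{\mathcal S}$ the projector onto $\mathcal S$, inequality (5) gives

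$$\mathbb E\sum_j\operatorname{tie}(N_j)\le\mathbb E\sum_j\operatorname{tr}\big(\mathsf P_{\mathcal S}(\mathsf P_j\otimes\mathrm{Id}+\mathrm{Id}\otimes\mathsf P_j)\big)\le2\kappa'\dim\mathcal S\le2\kappa'|B| .$$

Let $\kappa'$ decrease to $\kappa$. Step 1 with $A=V$ gives $\mathbb E\sum_j\dim N_j\le\kappa\dim V$. The required inequality therefore holds in expectation, and so for some choice. ∎

### B.4 What One Query Forces

We return to the family of collisions. Write $\eta_j=\sum_{l=1}^s\mu_l\otimes\gamma_l$ with $s$ minimal. Then the $\mu_l\in\Lambda$ are $\mathbb Q$-linearly independent, and so are the $\gamma_l\in L$. Let $H_j\subset\Lambda$ be the span of the $\mu_l$, with $H_j=0$ if $\eta_j=0$.

**Lemma 4.** $\Delta_j(H_j)\ge\operatorname{rk}H_j$.

*Proof.* Assume $s\ge1$, and let $K=K_{H_j}(c_j,\gamma_2/\gamma_1,\dots,\gamma_s/\gamma_1)$. By (1), $\sum_l(\gamma_l/\gamma_1)\mu_l=0$. So the vector $(\gamma_l/\gamma_1)_l$, whose first coordinate is $1$, lies in an affine space of dimension $s-\operatorname{rk}H_j-1$ defined over $K_{H_j}$. Allowing one more for $c_j$, we get $\operatorname{td}(K/K_{H_j})\le s-\operatorname{rk}H_j$.

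The map $\lambda\mapsto\mathrm dE_j(\lambda)/E_j(\lambda)\in\Omega_{L/K}$ is $\mathbb Q$-linear. Since $c_j\in K$, applying $\mathrm d$ to the first identity in (1) gives

$$\sum_l\gamma_l\,\frac{\mathrm dE_j(\mu_l)}{E_j(\mu_l)}=0 .$$

Divide by $\gamma_1$ and apply Rosenlicht's lemma. Every $E_j(\mu_l)$ is algebraic over $K$. Hence $\operatorname{td}(E_j(H_j)/K_{H_j})\le s-\operatorname{rk}H_j$. ∎

The normalization in the softmax gives each query its own unknown $c_j$. To control these, let $\chi_j(A)=1$ if $c_j$ is algebraic over $\mathbb R(E_j(A))$, and let $\chi_j(A)=0$ otherwise. Each $\chi_j$ is monotone in $A$. Put $\chi=\sum_{j=1}^n\chi_j$.

**For the rest of the proof, fix a subspace $A_0\subset\Lambda$ that maximizes $\chi(A)-4\tau(A)$.** Comparing it with the zero subspace, and then with an arbitrary $A$, gives

$$\tau(A_0)\le n/4,\qquad\chi(A)-\chi(A_0)\le4\big(\tau(A)-\tau(A_0)\big). \tag{6}$$

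Call $j$ *good* if $\Delta_j(A_0)=0$, and *bad* otherwise. For $A\supset A_0$, define the relative rank

$$\rho(A)=\min\{\operatorname{rk}\Gamma:\ A=A_0+\Gamma\}.$$

It is at most $d$, and $\rho(A+A')\le\rho(A)+\rho(A')$.

Let $V=\Lambda/A_0$, and let $B\subset V$ be the set of cosets that contain a token. Then $|B|\le2m$. For $b\in B$, put

$$w_j(b)=\sum_{i:\,x_i\in b}E_j(x_i)-c_j\sum_{i:\,y_i\in b}E_j(y_i),\qquad B_j=\{b\in B:w_j(b)\ne0\}.$$

Let $T_j\subset\Lambda$ be the preimage of the span of the differences of points of $B_j$. By (1) and the definition of $\eta_j$,

$$\sum_{b\in B_j}w_j(b)=0,\qquad\eta_j\equiv\sum_{b\in B_j}b\otimes w_j(b)\pmod{A_0\otimes L}. \tag{7}$$

All points of $B_j$ have the same image in $\Lambda/T_j$. So (7) shows that $\eta_j$ vanishes in $(\Lambda/T_j)\otimes L$. Since the $\gamma_l$ are $\mathbb Q$-linearly independent, it follows that $H_j\subset T_j$.

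**Lemma 5.** *If $j$ is good, then $B_j\ne\emptyset$. If $j$ and $j'$ are good, then $B_j=B_{j'}$ or $B_j\cup B_{j'}=B$.*

*Proof.* Consider the group algebra $K_{A_0}[A_0]$, with basis symbols $e^\lambda$ for $\lambda\in A_0$. The map $E_j$ extends to a $K_{A_0}$-algebra homomorphism from it to $L$. For good $j$ this homomorphism is injective, because the exponentials of any basis of $A_0$ are algebraically independent over $K_{A_0}$.

Choose a token $z_b$ in each $b\in B$, and put

$$P_b=\sum_{i:\,x_i\in b}e^{x_i-z_b},\qquad Q_b=\sum_{i:\,y_i\in b}e^{y_i-z_b}.$$

These are not both zero, and

$$w_j(b)=E_j(z_b)\big(E_j(P_b)-c_jE_j(Q_b)\big). \tag{8}$$

Let $j$ be good and $b\in B\setminus B_j$. Then $Q_b\neq0$ and $c_j=E_j(P_b)/E_j(Q_b)$. By injectivity, another coset $b'$ lies outside $B_j$ exactly when $P_{b'}Q_b=P_bQ_{b'}$. This condition does not involve $j$. So if $B\setminus B_j$ and $B\setminus B_{j'}$ intersect, they coincide. This proves the second assertion.

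Now suppose $B_j=\emptyset$, and fix $b\in B$. Read $e^\lambda$ as the function $\exp\langle\lambda(\Phi),\phi\rangle$ of a new variable $\phi$. Multiplying the identities $P_{b'}Q_b=P_bQ_{b'}$ by $e^{z_{b'}}$ and summing over $b'$ gives $Z_X/Z_Y=P_b/Q_b$. The gradient of this ratio in $\phi$ vanishes at $\phi_j$, because the slots agree. The coordinates of $Q_b\nabla P_b-P_b\nabla Q_b$ are therefore elements of $K_{A_0}[A_0]$ that $E_j$ sends to zero. By injectivity they are zero. Hence $Z_X/Z_Y$ is constant in $\phi$, which contradicts $X\not\sim Y$. ∎

The next lemma says that a good query with large $\rho(T_j)$ forces either many algebraic relations or many coincidences.

**Lemma 6.** *Let $j$ be good, and let $\mathcal C$ be a chain of subspaces of $\Lambda$ that contain $A_0$. There is a subspace $N\subset T_j/A_0$, spanned by differences of points of $B$, such that*

$$\rho(T_j)+1\le\Delta_j(T_j)+\operatorname{tie}(N)+\dim N, \tag{9}$$

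$$\dim\big(N\cap(A/A_0)\big)\le\Delta_j(A)+\chi_j(A)-\chi_j(A_0)\qquad(A\in\mathcal C). \tag{10}$$

*Proof.* Let $K=\mathbb R(c_j,E_j(A_0))$. Choose a transcendence basis of $K(E_j(\Lambda))$ over $K$ from the set $E_j(\Lambda)$, working up the chain, so that it contains a transcendence basis from $E_j(A)$ for each $A\in\mathcal C$. Give its members $\mathbb Q$-linearly independent real weights. Assigning to each polynomial in them the least weight of its monomials defines a valuation that is trivial on $K$. Extend it to a real-valued valuation $\operatorname{val}$ on the algebraic extension $K(E_j(\Lambda))$.

The function $\omega(\lambda)=\operatorname{val}E_j(\lambda)$ is $\mathbb Q$-linear and vanishes on $A_0$, so we regard it as a function on $V$. Define

$$N=\operatorname{span}\{b-b':\ b,b'\in B_j,\ \omega(b)=\omega(b')\}\subset\ker\omega .$$

*Proof of (10).* For $A\in\mathcal C$, the choice of weights gives $\dim\omega(A)\ge\operatorname{td}(E_j(A)/K)$. We also have

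$$\operatorname{td}(K(E_j(A))/\mathbb R)\ge\dim A-\Delta_j(A)+1-\chi_j(A),\qquad\operatorname{td}(K/\mathbb R)\le\dim A_0+1-\chi_j(A_0).$$

Subtracting shows that the kernel of $\omega$ on $A/A_0$ has dimension at most $\Delta_j(A)+\chi_j(A)-\chi_j(A_0)$.

*Proof of (9).* By (8), $\operatorname{val}w_j(b)=\omega(b)$ for $b\in B_j$. The level sets of $\omega$ on $B_j$ are the nonempty intersections of $B_j$ with cosets of $N$. Let $\bar H_j$ be the image of $H_j$ in $V$, and let $\pi:V\to V/(N+\bar H_j)$ be the quotient map. Each level set has a single image under $\pi$.

Go through the level sets in increasing order of $\omega$. Select a level if its image is outside the affine hull of the images of the earlier levels. The first level is always selected. The selected images form an affine basis of the affine hull of $\pi(B_j)$, so their number is at least

$$\dim\big(T_j/(A_0+H_j)\big)-\dim N+1 .$$

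For each selected level there is an affine function $\ell:V\to\mathbb Q$, factoring through $\pi$, that equals $1$ on this level and $0$ on all earlier levels. Its linear part vanishes on $\bar H_j$, and $\eta_j\in H_j\otimes L$. So (7) gives

$$\sum_{b\in B_j}\ell(b)\,w_j(b)=0 .$$

If the selected level had only one point, this sum would have a unique nonzero term of least valuation, and could not vanish. Every selected level therefore has at least two points. The corresponding cosets of $N$ are affinely independent. Hence

$$\operatorname{tie}(N)+\dim N\ge\dim\big(T_j/(A_0+H_j)\big)+1 .$$

Finally, $\rho(T_j)\le\operatorname{rk}H_j+\dim(T_j/(A_0+H_j))$, and $\operatorname{rk}H_j\le\Delta_j(H_j)\le\Delta_j(T_j)$ by Lemma 4. This proves (9). ∎

### B.5 Counting the Queries

**Lemma 7.** *Let $A_0\subset A_1\subset\Lambda$. Let $G$ be a set of good indices such that $T_j\subset A_1$ and $\rho(A_1)\le2\rho(T_j)+1$ for all $j\in G$. Then*

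$$|G|+|\{\text{bad indices}\}|\le n/4+130\,m+36\,d\sqrt m .$$

*Proof.* Put $\rho=\rho(A_1)$, and let $r$ be an integer with $\rho\le r\le d$. Take $J$ from Lemma 2. By (3) with $A=A_0$, every index in $J$ is good. By (6), at most $n/4+r(d-r)+2m$ indices lie outside $J$.

Among the subspaces between $A_0$ and $A_1$, choose $A^\circ$ to maximize $\chi(A)-8r\dim(A/A_0)$. Put $a=\dim(A^\circ/A_0)$. Maximality, (6) and (2) give

$$8ra\le\chi(A^\circ)-\chi(A_0)\le4r(d-r)+4ra .$$

So $ra\le r(d-r)$, and $\chi(A^\circ)-\chi(A_0)\le8r(d-r)$. Let

$$G'=\{j\in G\cap J:\ \chi_j(A^\circ)=\chi_j(A_0)\}.$$

Then

$$|G|+|\{\text{bad indices}\}|\le|G'|+n/4+2m+9r(d-r). \tag{11}$$

For $A_0\subset A\subset A_1$, monotonicity of the $\chi_j$ and maximality of $A^\circ$ give

$$\sum_{j\in G'}\big(\chi_j(A)-\chi_j(A_0)\big)\le\chi(A+A^\circ)-\chi(A^\circ)\le8r\dim(A/A_0). \tag{12}$$

For $j\in G'$, let $\mathcal N_j$ be the finite family of subspaces of $T_j/A_0$ that are spanned by differences of points of $B$ and satisfy (9). Given a chain in $V$, intersect it with $A_1/A_0$, pull it back to $\Lambda$, and apply Lemma 6 to each $j\in G'$. The resulting subspaces lie in $A_1/A_0$. By (10), (3) and (12), they satisfy the hypothesis of Lemma 3 with $\kappa=10r$.

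Since $|B|\le2m$ and $\dim V\le2m$, Lemma 3 gives a choice with

$$\sum_{j\in G'}\big(\operatorname{tie}(N_j)+\dim N_j\big)\le60\,rm .$$

Also, (3) gives $\sum_{j\in G'}\Delta_j(T_j)\le\sum_{j\in J}\Delta_j(A_1)\le4rm$. Summing (9) over $G'$ now yields

$$|G'|\cdot\frac{\rho+1}2\le\sum_{j\in G'}\big(\rho(T_j)+1\big)\le64\,rm .$$

So the right side of (11) is at most

$$\frac n4+2m+9r(d-r)+\frac{128\,rm}{\rho+1}.$$

If $\rho\le4\sqrt m$, take $r=\rho$ to get at most $n/4+130m+36d\sqrt m$. Otherwise, take $r=d$ to get at most $n/4+2m+32d\sqrt m$. ∎

**Completion of the proof.** If there are no good indices, Lemma 7 with $G=\emptyset$ already gives the required bound. Otherwise, let $j_1$ minimize $\rho(T_j)$ over the good indices. Split the good indices into

$$G_1=\{j:B_j=B_{j_1}\},\qquad G_2=\{j:B_j\ne B_{j_1}\}.$$

Lemma 7 applies to $G_1$ with $A_1=T_{j_1}$.

Let $T\subset\Lambda$ be the preimage of the span of all differences of points of $B$. For $j\in G_2$, Lemma 5 shows that $B$ is the union of the nonempty sets $B_j$ and $B_{j_1}$. So $T$ is spanned by $T_j$, $T_{j_1}$ and one more vector. It follows that

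$$\rho(T)\le\rho(T_j)+\rho(T_{j_1})+1\le2\rho(T_j)+1 .$$

Thus Lemma 7 applies to $G_2$ with $A_1=T$. Adding the two bounds gives

$$n\le n/2+260\,m+72\,d\sqrt m ,$$

that is, $n\le520m+144d\sqrt m$. ∎

## C Proof of Theorem 1

**Lower bound.** Let $k_0=\lfloor\sqrt{(m-1)/2}\rfloor\ge1$. Theorem 2(b) gives $n^\star\ge(m-1)/2\ge m/3$. We also have $n^\star\ge k_0d$. This follows from Theorem 2(a) if $k_0\le d$, and from $(m-1)/2\ge k_0^2$ otherwise. Since $m\le2(k_0+1)^2\le8k_0^2$, we get $n^\star\ge d\sqrt m/3$. Averaging the two bounds gives $n^\star\ge(m+d\sqrt m)/6$.

**Upper bound.** Let $n=\lfloor520(m+d\sqrt m)\rfloor$. By Theorem 3 there is a lossless router. Take $d'=nd$, and let $f_j$ copy its input into the $j$th group of $d$ coordinates, with zeros elsewhere. At token $i$, the head receives

$$R(X,i)=\big(x_i,\ (C(X)_{ij}\,s_j(X))_{j\le n}\big).$$

Suppose $R(X,i)=R(Y,l)$. Then $x_i=y_l$, so the two rows of combine weights are equal. These weights are positive, so $S_\Phi(X)=S_\Phi(Y)$, and hence $X\sim Y$. The permutation relating the two inputs can be chosen to match $i$ with $l$. Every equivariant target therefore satisfies $t(X)_i=t(Y)_l$.

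So $t(X)_i=g(R(X,i))$ for a function $g$ on the image of $R$. The domain $\mathbb B^m\times[m]$ is compact, so $R$ is a quotient map onto its compact image. Thus $g$ is continuous whenever $t$ is. Tietze's theorem extends $g$ to a continuous head, and the resulting block equals $t$. ∎

## D Proof of Theorem 4

Suppose $n<m$. Outside a null set, the analytic map $S_\Phi$ has locally constant rank, and this rank is at most $nd<md$. By the constant rank theorem, its fiber through almost every $X$ has positive dimension. Only finitely many $Y$ satisfy $Y\sim X$. This proves the second assertion.

For the first assertion, it suffices to take $n=m+1$. Let $\Phi'$ consist of the first $m$ queries. We claim that the Jacobian determinant of $X\mapsto S_{\Phi'}(X)$ is not identically zero as a function of $(\Phi',X)$.

If $d\ge2$, take distinct unit vectors $x_i$ and queries $\phi_j=\beta x_j$. As $\beta\to\infty$, the weights $D(X)_{ij}$ converge exponentially fast to $\mathbf 1[i=j]$. Hence

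$$\frac{\partial s_j}{\partial x_i}=D(X)_{ij}\big(\mathrm{Id}+(x_i-s_j)\phi_j^{\top}\big)\longrightarrow\mathbf 1[i=j]\,\mathrm{Id}.$$

If $d=1$, take distinct tokens. The derivative with respect to $x_i$ of the slot at query $\phi$ is $\frac{d}{d\phi}\big(\phi e^{x_i\phi}/Z_X(\phi)\big)$. These $m$ functions of $\phi$ are linearly independent, since integrating a linear relation from $0$ gives a relation among the $e^{x_i\phi}$. Their matrix of values at some $m$ queries is therefore invertible. This proves the claim.

Suppose the first assertion fails. Lemma 1 gives an analytic map $Y(\Phi,X)\not\sim X$ on an open ball, with $S_\Phi(Y)=S_\Phi(X)$. Shrink the ball so that the determinant above is nonzero on it. Differentiating $S_{\Phi'}(Y)=S_{\Phi'}(X)$ in $X$ shows that the Jacobian of $S_{\Phi'}$ is also invertible at $Y$. Differentiating the same identity in $\phi_{m+1}$ then shows that $Y$ does not depend on $\phi_{m+1}$.

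Now fix $X$ and $\Phi'$, and vary $\phi_{m+1}$. Equality of the last slot gives $\nabla\log Z_X=\nabla\log Z_Y$ on an open set. By analyticity $Z_X/Z_Y$ is constant, so $X\sim Y$. This is a contradiction. ∎
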